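# A Short Proof and a Correction for the Modified Average Derivatives Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ai (2001) states that his modified average derivatives estimator is $\sqrt N$ consistent and asymptotically normal. We show that this is false as stated, and we give a short proof of a corrected theorem. Under his assumptions, with a twice continuously differentiable kernel, the estimator and its covariance matrix estimator (with one sign corrected) are consistent. Asymptotic normality holds if, in addition, trimming leaves no boundary term and the bandwidth satisfies $Nh^{2k+4}\to\infty$, where $k$ is the number of underlying regressors. Examples show that neither addition can be dropped. The proof uses no uniform convergence rates and no moments of the dependent variable beyond the second.

## 1. INTRODUCTION

Powell et al. (1989) and Härdle and Stoker (1989) estimated index coefficients by averaging kernel estimates of derivatives. Their methods exclude functionally dependent regressors, such as a variable and its square. Ai (2001) admitted such regressors in the model

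$$E\{y\mid w\}=m(w)=z(w)'\alpha_0+F(x(w)'\beta_0),\tag{1.1}$$

where $z$ and $x$ are known functions of $w\in\mathbb R^k$ and $F$ is unknown. His estimator is a least squares regression among estimated derivatives of $m$, computed over a fixed trimming set. His Theorem 1 asserts that it is $\sqrt N$ asymptotically normal and that its covariance matrix can be estimated consistently.

Our objective is a simple proof of that theorem. The printed statement cannot be proved, because its normality claim is false. Trimming by an indicator generally creates a boundary term, and estimating the regressors creates a quadratic bias. Theorem 1 below proves the consistency claims under Ai's assumptions, and proves normality under one added condition for each of these two terms. Theorem 2 shows that the added conditions are necessary when the errors are normal, subject to a few restrictions stated there.

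Both obstacles are familiar in related problems. Newey and Stoker (1993) imposed a vanishing boundary condition on weighted average derivatives. Yu (2014) and Chen and Gao (2025) showed that the $\sqrt N$ rate is lost without one. Cattaneo et al. (2013) established the necessity of bandwidth conditions that remove a quadratic bias.

Ai's argument calls for three separate approximations, collected in his equation (3.1). The general treatments of kernel plug-in estimators, such as Newey and McFadden (1994, Section 8) and Cattaneo et al. (2013), rely on uniform convergence rates. Our proof makes two simplifications. First, the regression residual is a single differential operator applied to $\hat m-m$, so only one linear term needs analysis. Second, in a submultiplicative norm, one identity controls the random denominator in $\hat m$ and in its derivatives at once. Elementary moment bounds at the sample points then suffice.

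The ingredients are not ours. The norm is the usual algebra norm on Taylor coefficients, and the linearization of a kernel ratio is standard. The projection step is that of Hoeffding (1948) and Powell et al. (1989). We carry it out by a direct orthogonality calculation, as do Delyon and Portier (2016), who credit Vial for the device.

## 2. ESTIMATOR

Write $x=(x_1,x_2')'$, $\beta_0=(1,\beta_{20}')'$ and $\theta_0=(\alpha_0',\beta_{20}')'$. Let $\partial_j$ denote differentiation in the $j$-th element of $w$.

**ASSUMPTION 0.** *$F$, $x$ and $z$ are differentiable. The $k\ge2$ elements of $w$ are continuously distributed and functionally independent. The first of them is $x_1$, and neither $z$ nor $x_2$ depends on it.*

For $j=2,\dots,k$, define

$$X_j=\begin{pmatrix}\partial_jz\\ \partial_1m\,\partial_jx_2\end{pmatrix},\qquad b_j=\begin{pmatrix}0\\ \partial_jx_2\end{pmatrix},\qquad c_j=b_j'\theta_0,\qquad D_j=\partial_j-c_j\partial_1 .$$

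Sums over $j$ always run from $2$ to $k$. Differentiating (1.1) gives $\partial_jm=X_j'\theta_0$, or equivalently $D_jm=(\partial_jz)'\alpha_0$. Since $\partial_1c_j=0$, the expression $D_j\phi=\partial_j\phi-\partial_1(c_j\phi)$ is a divergence.

Let $f$ be the density of $w$, $W$ its support, and $g=mf$. Given a kernel $K$ and a bandwidth $h=h_N$, put $K_h(v)=h^{-k}K(v/h)$ and

$$\hat f_i(w)=\frac1{N-1}\sum_{l\ne i}K_h(w-w_l),\qquad \hat g_i(w)=\frac1{N-1}\sum_{l\ne i}y_lK_h(w-w_l),\qquad \hat m_i=\hat g_i/\hat f_i .$$

Let $\hat X_{ij}$ be $X_j$ with $\hat m_i$ in place of $m$.

The trimming set $W_f$ is a Borel set whose closure lies in the interior of $W$. We weight observations by $\tau(w)=t(w)1\{w\in W_f\}$, where $t\ge0$ is a known, continuously differentiable function on $\mathbb R^k$. **Ai's estimator is the case $t\equiv1$.** Let $\mathbb A$ denote the average over $i=1,\dots,N$, with functions of $w$ evaluated at $w_i$. The estimator is

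$$\hat\theta=\hat M^{-1}\,\mathbb A\Big[\tau\sum_j\hat X_{ij}\,\partial_j\hat m_i\Big],\qquad \hat M=\mathbb A\Big[\tau\sum_j\hat X_{ij}\hat X_{ij}'\Big].$$

## 3. ASYMPTOTIC RESULTS

Put $\Delta_i=\hat m_i-m$. Then $\hat X_{ij}=X_j+b_j\partial_1\Delta_i$, and the regression residual is $\partial_j\hat m_i-\hat X_{ij}'\theta_0=D_j\Delta_i$. Hence

$$S_N:=\hat M(\hat\theta-\theta_0)=\mathbb A\Big[\tau\sum_jX_jD_j\Delta_i\Big]+Q_N,\qquad Q_N=\mathbb A\Big[\tau\sum_jb_j\,\partial_1\Delta_i\,D_j\Delta_i\Big].\tag{3.1}$$

The population version of the first term is the linear functional

$$\Lambda(\phi)=E\Big\{\tau\sum_jX_jD_j\phi\Big\}.$$

Integration by parts gives $\Lambda(\phi)=-E\{s\phi\}$ apart from a boundary term, where

$$s=1\{w\in W_f\}\,f^{-1}\sum_jD_j(tfX_j).\tag{3.2}$$

For $t\equiv1$, this is $s_1-s_2$ on $W_f$ in Ai's notation. Our copy of his paper has $s_1+s_2$, but the minus sign is forced by the one in $D_j$.

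Let $u=y-m(w)$ and $\sigma^2(w)=E\{u^2\mid w\}$, and define

$$M=E\Big\{\tau\sum_jX_jX_j'\Big\},\qquad V=E\{ss'\sigma^2\},\qquad \Omega=M^{-1}VM^{-1}.$$

Let $\hat s_i$ be (3.2) at $w_i$, with $(\hat f_i,\hat m_i,\hat\theta)$ in place of $(f,m,\theta_0)$. The covariance matrix estimator is

$$\hat\Omega=\hat M^{-1}\hat V\hat M^{-1},\qquad \hat V=\mathbb A\big[\hat s_i\hat s_i'(y_i-\hat m_i)^2\big].$$

The following assumptions are Ai's, with his numbering. We make explicit the differentiability of $K$ that the definition of $\hat s_i$ calls for.

**ASSUMPTION 1.** *$M$ is invertible.*

**ASSUMPTION 2.** *The observations $(w_i,y_i)$ are i.i.d., and $V$ is finite.*

**ASSUMPTION 3.** *The support $W$ is compact.*

**ASSUMPTION 4.** *The function $\sigma^2$ is continuous on $W$.*

**ASSUMPTION 5.** *For some $p\ge k+2$, the functions $x$, $z$ and $m$ are continuous on $W$ and $p+1$ times differentiable.*

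**ASSUMPTION 6.** *The density $f$ is $p+1$ times differentiable, and $\inf_{W_f}f>0$.*

**ASSUMPTION 7.** *$K$ is symmetric, compactly supported, twice continuously differentiable, and of order $p$. In particular, it integrates to one and its moments of orders $1,\dots,p-1$ vanish.*

**ASSUMPTION 8.** *$h\to0$, $Nh^{2p}\to0$, and $N^{1-\varepsilon}h^{2(k+1)}\to\infty$ for some $\varepsilon>0$.*

(Our copy of Ai's paper is an imperfect scan without the proofs, and $2(k+1)$ is our reading of one exponent. The first counterexample below does not depend on that reading.)

We add two conditions.

**ASSUMPTION 9.** *$\int_{W_f}\sum_jD_j(tfX_j\phi)\,dw=0$ for every $\phi$ that is continuously differentiable near the closure of $W_f$. Equivalently, $\Lambda(\phi)=-E\{s\phi\}$ for every such $\phi$.*

**ASSUMPTION 10.** *$Nh^{2k+4}\to\infty$.*

Assumption 9 holds automatically if $t$ vanishes outside $W_f$, because the integrand is then a compactly supported divergence. If $t\equiv1$ and $W_f$ is a Lipschitz domain with outer normal $\nu$, it says that $\sum_j(\nu_j-c_j\nu_1)X_j=0$ almost everywhere on the boundary. Assumption 10 is compatible with Assumption 8 when $p>k+2$.

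**Theorem 1.** *Let Assumptions 0–8 hold.*

*(i) $\hat\theta=\theta_0+o_p(1)$ and $\hat\Omega=\Omega+o_p(1)$.*

*(ii) If Assumptions 9 and 10 also hold, then*

$$\sqrt N(\hat\theta-\theta_0)=-M^{-1}N^{-1/2}\sum_{i=1}^Ns(w_i)u_i+o_p(1)\ \xrightarrow{d}\ N(0,\Omega).$$

If the index consists of $x_1$ alone, then $Q_N=0$ and Assumption 10 is not needed. In general, however, neither added condition can be omitted.

**Theorem 2.** *Let Assumptions 0–8 hold, and let $u$ be conditionally normal given $w$, with $\sigma^2>0$ on $W$.*

*(i) Suppose the boundary of $W_f$ has Lebesgue measure zero. If $\sqrt N(\hat\theta-\theta_0)=O_p(1)$, then Assumption 9 holds.*

*(ii) Suppose Assumption 9 holds, $\beta_{20}\ne0$, and $K$ is even in its first argument. If $\sqrt N(\hat\theta-\theta_0)$ has a mean-zero normal limit, then Assumption 10 holds.*

To illustrate, take $w=(x_1,x_2)'\in\mathbb R^2$, $z=x_2^2$ and

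$$y=z+(x_1+x_2)+u,$$

with $u$ standard normal and independent of $w$. Then $X_2=(2x_2,1)'$ and $D_2=\partial_2-\partial_1$. Let $W_f=[-1,1]^2$, and let $f$ be smooth, compactly supported and positive on $W_f$. Let $K$ be a smooth, symmetric, compactly supported product kernel of order $p=6$.

First choose $t\equiv1$ and $h=N^{-1/10}$. Assumptions 0–8 and 10 hold. For $\phi=x_2/f$, the second element of the integral in Assumption 9 equals $4$. By Theorem 2(i), Ai's estimator is not $\sqrt N$ consistent. His normality claim therefore fails for every choice of $\Omega$.

Next choose a smooth $t$ that is positive exactly on the interior of the square, and $h=N^{-1/7}$. Assumptions 0–9 hold, but $Nh^8\to0$. By Theorem 2(ii), there is no mean-zero normal limit.

## APPENDIX

Throughout, $N$ is large, $C$ is a generic constant, and $\delta=(Nh^k)^{-1/2}$. Assumption 8 and $k\ge2$ give

$$h^p=o(N^{-1/2}),\qquad \delta^2/h=o(N^{-1/2}),\qquad \delta=o(h^2).\tag{A.1}$$

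Fix a compact neighborhood $U$ of the closure of $W_f$, inside the interior of $W$, on which $f>0$. The derivatives of $x,z,m,f$ through order $p$ are bounded on $U$. Also $E\{y^2\mid w\}$ is bounded on $W$, and $s$ is bounded.

Define

$$\phi_l(w)=\frac{(y_l-m(w))K_h(w-w_l)}{f(w)},\qquad L_i=\frac1{N-1}\sum_{l\ne i}\phi_l,\qquad \rho_i=\frac{\hat f_i}f-1 .$$

Since $L_i=(\hat g_i-m\hat f_i)/f=(1+\rho_i)\Delta_i$, we have

$$\Delta_i=L_i-\rho_i\Delta_i.\tag{A.2}$$

For $w_i\in W_f$, set

$$\|\phi\|_i=\sum_{|\gamma|\le2}\frac{h^{|\gamma|}}{\gamma!}\,|\partial^\gamma\phi(w_i)|,$$

where $\gamma$ is a multi-index. For $w_i\notin W_f$, set $\|\phi\|_i=0$. Leibniz's rule gives $\|\phi\chi\|_i\le\|\phi\|_i\|\chi\|_i$. Write $a_i=\|L_i\|_i$ and $r_i=\|\rho_i\|_i$.

**Lemma 1.** *Under Assumptions 0–8, $E\{a_i^2\mid w_i,y_i\}\le C\delta^2$ and $E\{r_i^4\mid w_i,y_i\}\le C\delta^4$. With probability tending to one, for all $i$,*

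$$r_i\le\tfrac12,\qquad \|\Delta_i\|_i\le2a_i,\qquad \|\Delta_i-L_i\|_i\le2r_ia_i.\tag{A.3}$$

*Proof.* Condition on observation $i$, with $w_i\in W_f$. The mean functions of $L_i$ and $\rho_i$ are

$$\frac{(K_h*g-g)-m\,(K_h*f-f)}f\qquad\text{and}\qquad\frac{K_h*f-f}f .$$

Taylor's theorem and Assumption 7 give $\partial^\gamma(K_h*g-g)=O(h^{p-|\gamma|})$ on $W_f$ for $|\gamma|\le2$, and likewise for $f$. So both mean functions have norm $O(h^p)$, which is $O(\delta)$.

Each $h^{|\gamma|}\partial^\gamma L_i(w_i)$ is an average of $n=N-1$ i.i.d. terms. The $l$-th term is bounded by

$$Ch^{-k}(1+|y_l|)\,1\{|w_l-w_i|\le Ch\},\tag{A.4}$$

and the indicator has mean at most $Ch^k$. The same holds for $1+\rho_i$, without the $|y_l|$. An average $\bar\xi$ of $n$ independent copies of $\xi$ satisfies

$$\operatorname{Var}\bar\xi\le \frac{E\xi^2}n,\qquad E(\bar\xi-E\xi)^4\le C\Big[\Big(\frac{E\xi^2}n\Big)^2+\frac{E\xi^4}{n^3}\Big].\tag{A.5}$$

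Here $E\xi^2\le Ch^{-k}$, and in the case of $\rho_i$ also $E\xi^4\le Ch^{-3k}$. The two moment bounds follow.

By Markov's inequality and (A.1), $P(\max_ir_i>\frac12)\le CN\delta^4\to0$. When $r_i\le\frac12$, (A.2) gives $\|\Delta_i\|_i\le a_i+\frac12\|\Delta_i\|_i$. Thus $\|\Delta_i\|_i\le2a_i$, and $\|\Delta_i-L_i\|_i=\|\rho_i\Delta_i\|_i\le2r_ia_i$. ∎

From now on we work on the event (A.3).

**Lemma 2.** *Under Assumptions 0–8, $\hat M=M+o_p(1)$, $S_N=o_p(1)$, $Q_N=O_p(\delta^2/h^2)$, and*

$$S_N=\mathbb A[\psi_i]+Q_N+o_p(N^{-1/2}),\qquad \psi_i=\Lambda(\phi_i).\tag{A.6}$$

*Proof.* Lemma 1 gives $\mathbb A[\tau|\nabla\Delta_i|^2]=O_p(\delta^2/h^2)=o_p(1)$. The first three claims follow from (3.1), the Cauchy–Schwarz inequality and the law of large numbers.

Replace $\Delta_i$ by $L_i$ in the first term of (3.1). The error is at most

$$Ch^{-1}\mathbb A[r_ia_i]=O_p(\delta^2/h)=o_p(N^{-1/2}).$$

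What remains is the average, over ordered pairs $i\ne l$, of

$$q_{il}=\tau(w_i)\sum_jX_j(w_i)D_j\phi_l(w_i).$$

Given observation $l$, its mean is $\psi_l$. Given observation $i$, its mean is a function $\mu_i$ of $w_i$. The proof of Lemma 1 gives $|\mu_i|\le Ch^{p-1}$ and $E|q_{il}|^2\le Ch^{-k-2}$. Write

$$q_{il}=\psi_l+(\mu_i-E\mu_i)+\eta_{il}.$$

The middle terms average to $O_p(h^{p-1}N^{-1/2})$. Each $\eta_{il}$ has mean zero given either observation, so terms belonging to different unordered pairs are uncorrelated. Their average therefore has second moment $O(N^{-2}h^{-k-2})=o(N^{-1})$. ∎

**Proof of Theorem 1.** *Normality.* Assumption 10 says that $\delta^2/h^2=o(N^{-1/2})$, so $Q_N$ is negligible in (A.6). By Assumption 9 and the symmetry of $K$,

$$\psi_i=-\int sf\phi_i\,dw=-y_i\,(K_h*s)(w_i)+(K_h*(sm))(w_i).$$

The first expression gives $E\psi_i=O(h^p)$. In the second, $K_h*s\to s$ and $K_h*(sm)\to sm$ in $L^2(\mathbb R^k)$. All these functions vanish outside $U$, where $f$ and $E\{y^2\mid w\}$ are bounded. Hence $E|\psi_i+s(w_i)u_i|^2\to0$.

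It follows that the mean and the variance of $\sqrt N\,\mathbb A[\psi_i+su_i]$ both tend to zero. Thus

$$\sqrt N\,\mathbb A[\psi_i]=-\sqrt N\,\mathbb A[su_i]+o_p(1).\tag{A.7}$$

Lemma 2 and the Lindeberg–Lévy theorem now give (ii).

*Consistency.* Lemma 2 gives $\hat\theta=\theta_0+o_p(1)$. Put $e_i=a_i+r_i$. For $w_i\in W_f$, the difference $\hat X_{ij}-X_j=b_j\partial_1\Delta_i$ is bounded at $w_i$ by $Ca_i/h$, and its gradient by $Ca_i/h^2$. Also

$$\Big|\frac{\nabla\hat f_i}{\hat f_i}-\frac{\nabla f}f\Big|=\frac{|\nabla\rho_i|}{1+\rho_i}\le \frac{Cr_i}h .$$

Expand (3.2) by the product rule and use $r_i\le\frac12$. On the event $|\hat\theta-\theta_0|\le1$, this gives $|\hat s_i-s(w_i)|\le C(|\hat\theta-\theta_0|+e_i/h^2)$. Therefore

$$\big|\hat s_i\,(y_i-\hat m_i(w_i))-s(w_i)u_i\big|\le C\big(|\hat\theta-\theta_0|+e_i/h^2\big)(|u_i|+e_i)+Ce_i.\tag{A.8}$$

Lemma 1 gives $\mathbb A[e_i^2(1+u_i^2)]=O_p(\delta^2)=o_p(h^4)$ and $\mathbb A[r_i^4]=o_p(h^4)$. We also need $\mathbb A[a_i^4]=o_p(h^4)$.

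Since $Ey^2<\infty$, we have $\max_l|y_l|\le\sqrt N$ with probability tending to one. So we may replace $y_l$ by $y_l1\{|y_l|\le\sqrt N\}$ in $L_i$. This changes its conditional mean given $w_l$ by at most $CN^{-1/2}$, and bounds its conditional fourth moment by $CN$. For the truncated variables, (A.4) and (A.5) give

$$Ea_i^4\le C(\delta^4+N^{-2}h^{-3k})=o(h^4).$$

The sample mean square of (A.8) is thus $o_p(1)$. By Cauchy–Schwarz, $\hat V=\mathbb A[ss'u_i^2]+o_p(1)=V+o_p(1)$. This proves (i). ∎

**Proof of Theorem 2.** (i) Mark with a star the quantities computed from $y_l^*=m(w_l)-u_l$. The starred sample has the same law as the original one, so $S_N$ and $S_N^*$ are both $O_p(N^{-1/2})$.

We first compare the quadratic terms. Since $\rho_i^*=\rho_i$, (A.2) gives $\|\Delta_i+\Delta_i^*\|_i\le2\|L_i+L_i^*\|_i$. The summands of $L_i+L_i^*$ are $2(m(w_l)-m)K_h(\cdot-w_l)/f$. They satisfy (A.4) with an extra factor $h$, so

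$$E\|L_i+L_i^*\|_i^2\le C(h^{2p}+h^2\delta^2)\le Ch^2\delta^2 .$$

Because $Q_N$ is an average of quadratic forms in $\nabla\Delta_i$,

$$|Q_N-Q_N^*|\le Ch^{-2}\,\mathbb A\big[\|\Delta_i+\Delta_i^*\|_i\,\|\Delta_i-\Delta_i^*\|_i\big]=O_p(\delta^2/h)=o_p(N^{-1/2}).$$

Put $\kappa_N(v)=\Lambda(K_h(\cdot-v)/f)$, so that $\psi_i-\psi_i^*=2\kappa_N(w_i)u_i$. Subtracting the two versions of (A.6) shows that $\sqrt N\,\mathbb A[\kappa_Nu_i]=O_p(1)$. Given the regressors, this vector is normal with covariance matrix $\mathbb A[\kappa_N\kappa_N'\sigma^2]$. Since $\sigma^2$ is bounded away from zero, $\mathbb A|\kappa_N|^2=O_p(1)$. As $|\kappa_N|\le C/h$, this last average has variance at most $C/(Nh^4)\to0$. Hence $E|\kappa_N(w)|^2$ is bounded.

If $v$ is not on the boundary of $W_f$, then for small $h$ the support of $K_h(\cdot-v)$ misses that boundary. Integration by parts gives $\kappa_N(v)=-(K_h*s)(v)\to-s(v)$. By uniform integrability, $E|\kappa_N(w)+s(w)|\to0$.

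Now take $\phi$ as in Assumption 9. After multiplying by a cutoff, we may assume it has compact support in the interior of $W$. Then $K_h*(\phi f)\to\phi f$ uniformly, together with first derivatives. Fubini's theorem gives

$$-E\{s\phi\}=\lim E\{\kappa_N\phi\}=\lim\Lambda\big((K_h*(\phi f))/f\big)=\Lambda(\phi),$$

which is Assumption 9.

(ii) Suppose Assumption 10 fails. Pass to a subsequence along which $\lambda_N=(Nh^{2k+4})^{1/2}$ has a finite limit, and note that $\lambda_N\sqrt N=h^2/\delta^2$. Define

$$R_N=\frac{h^2}{\delta^2}\,\mathbb A\Big[\tau\sum_jc_j\,\partial_1L_i\,D_jL_i\Big].$$

With normal errors, (A.5) gives $Ea_i^4\le C\delta^4$. So $ER_N^2\le C$, and by (A.3),

$$|(h^2/\delta^2)\,\theta_0'Q_N-R_N|\le C\delta^{-2}\mathbb A[r_ia_i^2]=O_p(\delta).$$

The derivation of (A.7) did not use Assumption 10. Combining it with (A.6),

$$\lambda_N\sqrt N\,\theta_0'S_N=\big\{R_N-\lambda_N\sqrt N\,\mathbb A[\theta_0's\,u_i]\big\}+o_p(1).$$

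The left side has a mean-zero normal limit, possibly degenerate. The expression in braces is bounded in $L^2$ and has mean $ER_N$. Uniform integrability therefore forces $ER_N\to0$.

On the other hand, for $w\in W_f$ and any index $n\in\{1,\dots,k\}$,

$$h\,\partial_n\phi_l(w)=\frac{u_l\,(\partial_nK)((w-w_l)/h)}{h^kf(w)}+O\big(h^{1-k}(1+|u_l|)\big)\,1\{|w-w_l|\le Ch\}.$$

The mean of this term is $O(h^p)=o(\delta)$. Hence, uniformly on $W_f$,

$$\frac{h^2}{\delta^2}E\{\partial_1L_i\,\partial_nL_i\mid w_i=w\}\to\frac{\sigma^2(w)}{f(w)}\int\partial_1K\,\partial_nK .$$

For $n\ge2$ the integrand is odd in its first argument, so the integral vanishes. Thus

$$ER_N\to-\int(\partial_1K)^2\cdot\int\tau\sigma^2\sum_jc_j^2\,dw .$$

Assumption 1, applied to the nonzero vector $(0',\beta_{20}')'$, gives $E\{\tau(\partial_1m)^2\sum_jc_j^2\}>0$. The limit is therefore strictly negative, a contradiction. ∎

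**Remark.** Suppose observation $i$ is kept in $\hat f_i$ and $\hat g_i$. Then $\rho_i$ gains a term of norm at most $C\delta^2$, and $L_i$ gains one of norm at most $C\delta^2(1+|y_i|)$. The linear term in Lemma 2 changes by $O_p(\delta^2/h)$, which is negligible. Under Assumption 10, $e_i$ changes by $o_p(h^2)$ uniformly in $i$, which is negligible in (A.8). The sum $L_i+L_i^*$ gains a term of norm $O(h\delta^2)$. So Theorem 1 under Assumptions 0–10, and Theorem 2(i), also hold for this version of the estimator.
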